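# Optimal Distortion for Utilitarian Additive Peer Selection on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In *peer selection*, $n$ agents elect a committee of $k$ of their own members. We consider agents on a line who rank each other by distance. The objective is the *utilitarian additive* social cost, the sum of all distances between agents and committee members. The *distortion* of a voting rule is the worst-case factor it loses by seeing only the rankings. For deterministic rules in this setting, Cembrano and Shahkarami proved a lower bound of $1.0914$ and an upper bound that approaches $2$ as $k/n$ approaches $1$.

We close this gap. For every $n$ and $k$, we give an optimal deterministic rule and an optimal randomized rule, and we express their distortions as explicit maxima over elections with four groups of agents. In the worst case over $n$ and $k$, the optimal distortion is exactly $11/9$ for deterministic rules and exactly $10/9$ for randomized rules. As $k$ grows, the optimal deterministic distortion, in the worst case over $n$, also converges to $10/9$. All our rules slide a window of $k$ consecutive agents along the line and decide each move by one pairwise vote.

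## 1 Introduction

Rankings tell a voting rule which candidates a voter prefers, but not by how much. The distortion framework of Procaccia and Rosenschein [9] measures the resulting loss against an outcome chosen with full knowledge of the voters' costs. In its metric version [1], these costs are distances.

Cembrano and Shahkarami [4] studied metric distortion for committee elections on the line in which the voters are also the candidates. An example is a party that appoints a board from its own members, who are spread along a political spectrum. Here the rankings reveal the order of the agents. The main result of [4] for utilitarian additive cost concerns the rule Median Alternation, which elects the $k$ middle agents. Its distortion is at most

$$\frac1k\Big(2n+\chi-2\sqrt{n(n-k+\chi)}\Big),\qquad \chi=(n-k)\bmod 2,$$

which approaches $2$ as $k/n\to1$. They also showed that, for every $k\ge3$ and a suitable $n$, every deterministic rule has distortion at least $1.0914$. To our knowledge, these are the best previous bounds.

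A sharper analysis of Median Alternation cannot give a constant below $3/2$. To see this, place $k$ agents at one point and an even number $r\le k$ of agents at another. The rule elects $r/2$ agents from the second group, and its distortion is $\frac32-\frac r{2k}$. To do better, we use information in the rankings beyond the order of the agents.

### 1.1 Our Contributions and Techniques

We determine the optimal distortion of peer selection on the line under utilitarian additive cost. Table 1 summarizes the resulting constants.

| Rules | Committee size | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic, previous work [4] | worst case | $1.0914$ | $2$ |
| Deterministic | worst case | $\frac{11}9$ | $\frac{11}9$ |
| Deterministic | fixed $k\ge3$ | $\frac{10}9-\frac1{3k^2}$ | $\min\{\frac{11}9,\frac{10}9+\frac3k\}$ |
| Randomized | worst case | $\frac{10}9$ | $\frac{10}9$ |

*Table 1: Distortion for utilitarian additive cost on the line, in the worst case over $n$. The last three rows follow from Theorems 2 and 3.*

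**Optimal rules for every $n$ and $k$.** Moving a window of consecutive agents one position to the right replaces an agent $j$ by agent $j+k$. Our Sliding Window rules decide on this move from the number of agents who prefer $j$ to $j+k$. Theorem 1 shows that rules of this form are optimal among all voting rules and gives a formula for their distortion.

The proof has two steps. First, the vote count reduces the analysis of moving too far, and of stopping too early, to metrics with at most three locations. Second, a monotonicity lemma shows that the two bad metrics can be chosen consistent with the *same* profile. The upper bound thereby becomes a lower bound.

**Tight constants.** Theorem 2 analyzes a Sliding Window rule whose target position is linear in the vote count. It randomizes between two adjacent windows and has distortion at most $10/9$. Electing the more likely window at most doubles the excess cost, which gives $11/9$. This rounding also adds at most $3/k$ to the distortion. Theorem 3 provides the matching lower bounds.

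### 1.2 Further Related Work

**Single-Winner Voting.** In general metrics, the optimal deterministic distortion is $3$ [1, 6]. When voters and candidates coincide, the rule of Gkatzelis, Halpern, and Shah [6] has distortion at most $2$. Hajiaghayi and Mahdavi [8] recently placed the optimal randomized distortion of selecting one peer between $1+1/\sqrt3$ and $7/4$. On the line, one peer can be selected optimally by taking a median agent.

**Multi-Winner Voting.** Goel, Hulett, and Krishnaswamy [7] obtain committees for additive cost by iterating single-winner rules. Caragiannis, Shah, and Voudouris [3] study the distance to the $q$th closest member. For additive cost on the line with separate voters and candidates, Babashah, Karimi, Seddighin, and Shahkarami [2] achieve distortion roughly $7/3$. Their Polar Comparison rule holds a biased vote between candidates on opposite sides of the median. Their analysis, like that of [1], locates voters relative to the midpoint of two candidates. We use both ideas.

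**Selecting Agents on the Line.** Deligkas, Lotfi, and Voudouris [5] study our objective for strategyproof mechanisms that receive locations, and show that selecting the middle agents is a $2$-approximation. The optimality of consecutive committees appears in [4, 5]. We take two further ingredients from [4]. Their reduction to two locations rests on the linearity expressed in (1) below. Our lower bounds use the four-group profile from their lower bound for utilitarian $q$-cost, with different group sizes.

## 2 Preliminaries

We use the model of [4]. Let $[n]=\{1,\dots,n\}$, and let $\operatorname{clip}(y;\alpha,\beta)$ be the point of $[\alpha,\beta]$ closest to $y$.

**Election.** The agents are $[n]$, and a committee is a set of $k$ agents. A profile $\succ$ contains a linear order $\succ_a$ on $[n]$ for each agent $a$.

**Line metric.** A position vector $x\in\mathbb R^n$ is *consistent* with $\succ$ if $|x_a-x_b|<|x_a-x_c|$ implies $b\succ_a c$. As in [4], agents may share a location and may break ties arbitrarily.

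**Social cost.** Let $D(a)=\sum_{b\in[n]}|x_a-x_b|$. The social cost of a committee $S$ is $\mathrm{SC}(S)=\sum_{a\in S}D(a)$. We write $\mathrm{OPT}$ for its minimum over all committees.

**Voting rules and distortion.** A deterministic rule maps profiles to committees, and a randomized rule maps them to lotteries over committees. The distortion of a rule $f$ is the least $\alpha$ such that $\mathbb E[\mathrm{SC}(f(\succ))]\le\alpha\,\mathrm{OPT}$ for every profile and every consistent $x$. We denote the optimal distortions by $\Delta_{\rm det}(n,k)$ and $\Delta_{\rm rand}(n,k)$. Both equal $1$ for $k\in\{1,n\}$, so we assume $2\le k<n$ and write $r=n-k$.

### 2.1 Order, Windows, and Cuts

The profile determines the order of the agents up to reflection and ties [4, Lemma 1]. Indeed, an agent whom someone ranks last lies at an extreme location, and that agent's ranking sorts every consistent position vector. We therefore assume $x_1\le\dots\le x_n$.

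For $i\in\{0,\dots,r\}$, the *window* $W_i$ is $\{i+1,\dots,i+k\}$. For real $s\in[0,r]$, let $W_s$ be the lottery on $W_{\lfloor s\rfloor}$ and $W_{\lceil s\rceil}$ with mean index $s$. Let $F(s)$ be its expected social cost.

The *cut* $t\in[n-1]$ separates agents $1,\dots,t$ from the others and has length $g_t=x_{t+1}-x_t$. A committee with $m$ members to the left of the cut pays this length $m(n-t)+(k-m)t$ times. Hence

$$F(s)=\sum_{t=1}^{n-1}g_t\,c_s(t),\qquad c_s(t)=kt+(n-2t)\operatorname{clip}(t-s;0,k).\tag{1}$$

This also holds for fractional $s$, since both sides are affine between consecutive integers. Note that $c_s(t)\ge k\min\{t,n-t\}>0$.

The windows containing a median agent are those with index between

$$j^-=\max\{0,\lceil n/2\rceil-k\}\quad\text{and}\quad j^+=\min\{r,\lfloor n/2\rfloor\}.$$

Let $J=\{j^-+1,\dots,j^+\}$, which is nonempty. *Step* $j\in J$ is the move from $W_{j-1}$ to $W_j$. We need the following form of the known fact that windows are optimal [4, 5].

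**Lemma 1.**

(a) *$F$ is nonincreasing on $[0,j^-]$, convex on $[j^-,j^+]$, and nondecreasing on $[j^+,r]$.*

(b) *For every committee $S$ there is an integer $i\in[j^-,j^+]$ such that $F(i)\le\mathrm{SC}(S)$ for all sorted position vectors simultaneously.*

*Proof.* We have $D(t+1)-D(t)=(2t-n)g_t$. Thus $D$ is nonincreasing up to agent $\lfloor n/2\rfloor+1$ and nondecreasing from agent $\lceil n/2\rceil$ on. The slope of $F$ on $[j-1,j]$ is $D(j+k)-D(j)$. It is nonpositive for $j\le j^-$, nondecreasing in $j\in J$, and nonnegative for $j>j^+$. This proves (a).

For (b), suppose $S$ has $m$ members among the first $\lfloor n/2\rfloor$ agents. By the monotonicity of $D$, the window $W_{\lfloor n/2\rfloor-m}$ costs no more than $S$. By (a), clipping its index to $[j^-,j^+]$ does not increase the cost. ∎

## 3 Optimal Rules for Utilitarian Additive Cost

For a step $j\in J$, let $T_j=\{j,\dots,j+k-1\}$ be the set of cuts between the outgoing agent $j$ and the incoming agent $j+k$. The *vote count* of the step is

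$$p_j=\operatorname{clip}\big(|\{a: j\succ_a j+k\}|;\ j,\ j+k-1\big)\in T_j.$$

A *target function* $\sigma$ assigns a number $\sigma(j,p)\in[j-1,j]$ to each $j\in J$ and $p\in T_j$.

**Voting Rule 1 (Sliding Window with target $\sigma$).** Compute the order of the agents. For $j\in J$ in increasing order, set $s=\sigma(j,p_j)$ and stop if $s<j$. Return $W_s$ for the last value of $s$.

The rule is deterministic when $\sigma$ takes integer values. To describe its performance, we define, for $j\in J$, $s\in[j-1,j]$, and $p\in T_j$,

$$L_j(s,p)=\max_{\substack{t\in T_j,\ t\ge p\\ 0\le s'\le s}}\frac{c_s(p)+c_s(t)}{c_{s'}(p)+c_{s'}(t)},\qquad R_j(s,p)=\max_{\substack{t\in T_j,\ t\le p\\ s\le s'\le r}}\frac{c_s(p)+c_s(t)}{c_{s'}(p)+c_{s'}(t)}.$$

These quantities compare $W_s$ with windows to its left and to its right, on metrics made of two unit cuts. They are at least $1$, are continuous in $s$, and do not depend on the profile.

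**Theorem 1.** *For all $2\le k<n$, the optimal distortions for utilitarian additive cost on the line are*

$$\Delta_{\rm det}(n,k)=\max_{j\in J,\ p\in T_j}\min\{L_j(j,p),\,R_j(j-1,p)\},$$

$$\Delta_{\rm rand}(n,k)=\max_{j\in J,\ p\in T_j}\ \max_{s\in[j-1,j]}\min\{L_j(s,p),\,R_j(s,p)\}.$$

*Both are attained by Sliding Window rules, and the deterministic one runs in polynomial time.*

Reflecting the line maps $s$ to $r-s$, step $j$ to step $r+1-j$, and a cut or vote count $p$ to $n-p$. In particular, $R_j(s,p)=L_{r+1-j}(r-s,n-p)$. It therefore suffices to prove the lemmas below for $L$.

### 3.1 Reducing to Two Cuts

The vote count tells us that the cuts of $T_j$ up to $p_j$ are, in total, at least as long as the remaining ones. This lets us arrange the cuts in pairs.

**Lemma 2.** *For every consistent $x$ and every $j\in J$, there are weights $\omega_{p,t}\ge0$, indexed by $p,t\in T_j$ with $p\le\min\{p_j,t\}$, such that every function $\varphi$ on $T_j$ satisfies*

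$$\sum_{t\in T_j}g_t\varphi(t)=\sum_{p,t}\omega_{p,t}\big(\varphi(p)+\varphi(t)\big).$$

*Proof.* If $x_j=x_{j+k}$, take all weights to be zero. Otherwise, agents $1,\dots,j$ prefer $j$ and agents $j+k,\dots,n$ prefer $j+k$, so $p_j$ is the exact number of agents who prefer $j$. Every agent strictly to the left of the midpoint prefers $j$. Hence $x_{p_j+1}\ge(x_j+x_{j+k})/2$, that is,

$$G:=\sum_{t=j}^{p_j}g_t\ \ge\ G':=\sum_{t=p_j+1}^{j+k-1}g_t.$$

In particular, $G>0$. Set $\omega_{p,t}=g_pg_t/G$ for $p\le p_j<t$, and set $\omega_{p,p}=g_p(G-G')/(2G)$ for $p\le p_j$. Set all other weights to zero. Then each $\varphi(t)$ has coefficient $g_t$ on the right-hand side. ∎

With $p'$ ranging over $T_j$, define

$$\bar L_j(s,p)=\max_{p'\le p}L_j(s,p'),\qquad \bar R_j(s,p)=\max_{p'\ge p}R_j(s,p').$$

**Lemma 3.** *Suppose that, for all $j\in J$ and $p\in T_j$, the value $s=\sigma(j,p)$ satisfies*

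$$s>j-1\ \Rightarrow\ \bar L_j(s,p)\le\alpha,\qquad s<j\ \Rightarrow\ \bar R_j(s,p)\le\alpha.$$

*Then Sliding Window with target $\sigma$ has distortion at most $\alpha$.*

*Proof.* Let $W_s$ be the output. By Lemma 1, some window $W_i$ with $i\in[j^-,j^+]$ is optimal. The case $i=s$ is trivial.

Suppose $i<s$, and let $j=\lceil s\rceil$. The rule processed step $j$ with $\sigma(j,p_j)=s>j-1$, so $\bar L_j(s,p_j)\le\alpha$. Lemma 2 gives

$$\sum_{t\in T_j}g_tc_s(t)\le\alpha\sum_{t\in T_j}g_tc_i(t).$$

A cut $t<j$ has $t\le n/2$, so $c_s(t)\le c_i(t)$. A cut $t\ge j+k$ has $c_s(t)=c_i(t)$. Summing over all cuts yields $F(s)\le\alpha F(i)$.

If $i>s$, the rule stopped at step $j=\lfloor s\rfloor+1$ with $\sigma(j,p_j)=s<j$. Then $\bar R_j(s,p_j)\le\alpha$, and the reflected argument applies. ∎

### 3.2 Aligning the Worst Cases

The maxima in $\bar L$ and $\bar R$ may be attained at different cuts $p'$. To obtain a single hard profile, we will move these cuts together.

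It is convenient to rescale. Let

$$\kappa=\frac kn,\qquad\rho=1-\kappa,\qquad z_t=\frac{2t-n}n\in(-1,1),\qquad e_s=\frac{2s-r}n\in[-\rho,\rho].$$

From now on, $a$ and $b$ denote real numbers rather than agents. Write $\langle y\rangle=\operatorname{clip}(y;-\kappa,\kappa)$. By (1),

$$c_s(p)+c_s(t)=\frac{n^2}2\,Q(e_s;z_p,z_t),\qquad Q(e;u,b):=2\kappa-u\langle u-e\rangle-b\langle b-e\rangle.$$

We say that $s$ *covers* the cut $t$ if $s\le t\le s+k$, or equivalently $|z_t-e_s|\le\kappa$. Every $s\in[j-1,j]$ covers all of $T_j$. When both cuts are covered,

$$Q(e;u,b)=2\kappa-u^2-b^2+(u+b)e.\tag{2}$$

The next lemma identifies the best window to the left of $s$.

**Lemma 4.** *Let $j\in J$, $s\in[j-1,j]$, and $p\le t$ in $T_j$. Put $u=z_p$, $b=z_t$, $e=e_s$, and $Q^*=\min_{e'\in[-\rho,e]}Q(e';u,b)$.*

(a) *If $u+b\le0$, the minimum is attained at $e'=e$.*

(b) *If $u>0$, it is attained at $e'=-\rho$.*

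(c) *If $u=-a\le0$ and $v:=b-a>0$, it is attained at $e'=\max\{-\rho,b-\kappa\}$. This corresponds to $s'=\max\{0,t-k\}$, which covers both cuts. With $h=e-e'\ge0$, we have $Q(e;u,b)=Q^*+vh$. If moreover $b\ge2\kappa-1$, then $e'=b-\kappa$ and*

$$h\le2\kappa-a-b,\qquad Q^*\ge\kappa(v+2h)+ah.\tag{3}$$

*Proof.* On $[0,s]$, the piecewise linear function $s'\mapsto c_{s'}(p)+c_{s'}(t)$ has slope

$$(2p-n)\,\mathbf 1[s'>p-k]+(2t-n)\,\mathbf 1[s'>t-k].$$

Since $p-k\le t-k\le s$, this gives the three minimizers. The identity $Q(e;u,b)=Q^*+vh$ follows from (2).

For (3), note that $h=e+\kappa-b$. As $s$ covers $p$, we have $e\le\kappa-a$, so $h\le2\kappa-a-b$. As $e\le\rho$, we also have $h\le1-b$. By (2),

$$Q^*=\kappa\big(v+2(1-b)\big)+a(2\kappa-a-b)\ge\kappa(v+2h)+ah.\qquad∎$$

**Lemma 5.** *Let $j\in J$ and $s\in[j-1,j]$. If $2p<n$ and $p,p+1\in T_j$, then $L_j(s,p)\le L_j(s,p+1)$. If $2p>n$ and $p-1,p\in T_j$, then $R_j(s,p)\le R_j(s,p-1)$.*

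*Proof.* We prove the first statement and may assume $L_j(s,p)>1$. Let $t$ attain this value. Then Lemma 4(c) applies, and in its notation $L_j(s,p)=1+vh/Q^*$. Since $t>n-p\ge p+1$, we have $t\ge p+2$. Let $\delta=2/n$.

*Case 1: $b\le\kappa$.* Replace $p$ by $p+1$, keeping $t$ and $s'$. Both cuts remain covered by $s$ and $s'$. By (2), $v$ becomes $v+\delta$, $h$ is unchanged, and the denominator becomes $Q^*+\delta(2a+e')-\delta^2$. The ratio therefore does not decrease provided that $Q^*\ge v(2a+e')$. This holds because

$$Q^*-v(2a+e')=2(\kappa-b^2)+v^2\ge0.$$

*Case 2: $b>\kappa$.* Now $s'=t-k\ge1$. Replace $(p,t,s')$ by $(p+1,t-1,s'-1)$. The new cuts are in order and are covered by both $s$ and $s'-1$. By (2), $v$ is unchanged, $h$ becomes $h+\delta$, and the denominator becomes $Q^*+\delta(3a+b)-2\delta^2$. It suffices to show $Q^*\ge h(3a+b)$.

By (3) and $b>\kappa$, we have $0\le h\le2\kappa-a-b<v$. In particular, $a+b\le2\kappa$ and $a\le\kappa$. Using (3) again,

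$$Q^*\ge(3\kappa+a)h\ge(3a+b)h.\qquad∎$$

*Proof of Theorem 1.* We first claim that, for all $s,\tilde s\in[j-1,j]$ and $p\in T_j$,

$$\min\{\bar L_j(s,p),\bar R_j(\tilde s,p)\}\le\max_{q\in T_j}\min\{L_j(s,q),R_j(\tilde s,q)\}.\tag{4}$$

Let $p'\le p\le p''$ attain $\bar L_j(s,p)$ and $\bar R_j(\tilde s,p)$, respectively. If $p'<p''$, then $2p'<n$ or $2p''>n$. By Lemma 5, one of the two cuts can move one position toward the other without decreasing its value. Repeating this until they meet proves (4).

*Upper bounds.* For the deterministic rule, set $\sigma(j,p)=j$ if $\bar L_j(j,p)\le\bar R_j(j-1,p)$, and $\sigma(j,p)=j-1$ otherwise. By Lemma 4, this is computable in polynomial time.

For the randomized rule, choose the first option that applies:

- $\sigma(j,p)=j-1$, if $\bar L_j(j-1,p)\ge\bar R_j(j-1,p)$;
- $\sigma(j,p)=j$, if $\bar L_j(j,p)\le\bar R_j(j,p)$;
- $\sigma(j,p)=s$ for some $s\in(j-1,j)$ with $\bar L_j(s,p)=\bar R_j(s,p)$, which exists by continuity.

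For both rules, each quantity that Lemma 3 asks us to bound is the minimum of the two quantities compared. By (4), it is at most the corresponding expression in the theorem.

*Lower bounds.* Fix $j\in J$ and $p\in T_j$. In the deterministic case, let $s=j$ and $\tilde s=j-1$. In the randomized case, let $s=\tilde s\in[j-1,j]$ be arbitrary. Let $t\ge p$ attain $L_j(s,p)$, and let $\tilde t\le p$ attain $R_j(\tilde s,p)$.

The cuts $\tilde t\le p\le t$ split the agents into consecutive groups $A_1,\dots,A_4$, where $A_2$ and $A_3$ may be empty. Consider the following profile and position vectors, with arbitrary rankings within groups.

| Group | Ranking | Position in $x$ | Position in $y$ |
|---|---|---|---|
| $A_1$ | $A_1\succ A_2\succ A_3\succ A_4$ | 0 | 0 |
| $A_2$ | $A_2\succ A_1\succ A_3\succ A_4$ | 0 | 1 |
| $A_3$ | $A_3\succ A_4\succ A_2\succ A_1$ | 1 | 2 |
| $A_4$ | $A_4\succ A_3\succ A_2\succ A_1$ | 2 | 2 |

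*Table 2: Two position vectors consistent with the same profile.*

By (1), the window costs under these vectors are

$$F_x(s')=c_{s'}(p)+c_{s'}(t),\qquad F_y(s')=c_{s'}(p)+c_{s'}(\tilde t).$$

Take the output of any rule on this profile. Replace each committee in its support by the window from Lemma 1(b), and let $\mu\in[j^-,j^+]$ be the mean index. By convexity, the rule pays at least $F_x(\mu)$ under $x$ and at least $F_y(\mu)$ under $y$. For a deterministic rule, $\mu$ is an integer. So in both cases $\mu\ge s$ or $\mu\le\tilde s$.

Suppose $\mu\ge s$. We show that the distortion is at least $L_j(s,p)$, which is trivial if this value is $1$. Otherwise, Lemma 1(a) gives $s'\in[j^-,s)$ with $F_x(s)=L_j(s,p)F_x(s')>F_x(s')$. By convexity,

$$F_x(\mu)\ge F_x(s)\ge L_j(s,p)\cdot\mathrm{OPT}.$$

If $\mu\le\tilde s$, the same argument under $y$ gives distortion at least $R_j(\tilde s,p)$. Thus every rule of the given type has distortion at least $\min\{L_j(s,p),R_j(\tilde s,p)\}$. ∎

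## 4 Tight Constants

We now determine the largest values of the expressions in Theorem 1. For the upper bounds, a simple target function suffices.

### 4.1 A Voting Rule With a Linear Target

Define

$$\lambda=\frac{14-12\kappa}9,\qquad s^*(p)=\frac r2-\lambda\Big(p-\frac n2\Big).$$

A tied vote points to the middle window. Each additional vote for the left agent shifts the target to the left by $\lambda$.

**Voting Rule 2 (Linear Window).** Run Sliding Window with $\sigma(j,p)=\operatorname{clip}(s^*(p);j-1,j)$.

**Voting Rule 3 (Rounded Window).** Compute the index $s$ chosen by Linear Window, and return $W_i$ for an integer $i$ nearest to $s$.

**Theorem 2.** *For all $2\le k<n$, under utilitarian additive cost on the line, Linear Window has distortion at most $\frac{10}9$. The deterministic rule Rounded Window has distortion at most $\min\{\frac{11}9,\frac{10}9+\frac3k\}$.*

The main step is the following inequality. Its proof uses that $\lambda$ is affine in $\kappa$, so only a few values of $\kappa$ need to be checked.

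**Lemma 6.** *Let $j\in J$, $s\in[j-1,j]$, and $p\in T_j$. If $s\le s^*(p)$, then $L_j(s,p)\le\frac{10}9$. If $s\ge s^*(p)$, then $R_j(s,p)\le\frac{10}9$.*

*Proof.* Since $s^*(n-p)=r-s^*(p)$, the second statement is the reflection of the first. Fix $t\ge p$ in $T_j$ and use the notation of Lemma 4. The hypothesis $s\le s^*(p)$ reads

$$9e\le-(14-12\kappa)u.\tag{5}$$

We must show that $\Gamma:=9Q(e;u,b)-10Q^*\le0$. By Lemma 4(a), we may assume $u+b>0$, and hence $0<b<1$.

Every case below uses the polynomial

$$P(\kappa,u)=u^2+w^2+(u+w)\big(10\rho-(14-12\kappa)u\big)-2\kappa,$$

where $w=2\kappa-1$ and $\rho=1-\kappa$. Expanding shows that, for all $\kappa\in[\frac12,1]$ and $u\in\mathbb R$,

$$P(\kappa,u)=-\big(1-4\rho+(1+3\rho)u\big)^2-3\rho(2-3\rho)u^2\le0.\tag{6}$$

**Case 1: $b\le2\kappa-1$.** Here $\kappa>\frac12$. The minimizer is $e'=-\rho$, and it covers both cuts. By (2),

$$\Gamma=u^2+b^2+(u+b)(9e+10\rho)-2\kappa.$$

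Since $e\ge-\rho$, this expression increases with $b>0$. Replacing $b$ by $w$ and then applying (5) gives $\Gamma\le P(\kappa,u)\le0$.

**Case 2: $b>2\kappa-1$ and $u>0$.** Again $e'=-\rho$, and now $Q^*=2\kappa-u\min\{\kappa,u+\rho\}-b\kappa$. By (2) and (5), $\Gamma\le\min\{H_1(\kappa),H_2(\kappa)\}$, where

$$\begin{aligned}
H_0(\xi)&=10\xi b-9u^2-9b^2-(14-12\xi)u(u+b)-2\xi,\\
H_1(\xi)&=H_0(\xi)+10u\xi,\\
H_2(\xi)&=H_0(\xi)+10u(u+1-\xi).
\end{aligned}$$

These functions are affine in $\xi$. We have $H_1(0)<0$ and, by (6), $H_2(\frac{1+b}2)=P(\frac{1+b}2,u)\le0$.

Next we evaluate them at $\xi=\frac7{12}$. For $A>0$ and $4AC>B^2$, the maximum of $\ell_1u+\ell_2b-Au^2-Bub-Cb^2$ over $\mathbb R^2$ is $(C\ell_1^2-B\ell_1\ell_2+A\ell_2^2)/(4AC-B^2)$. Therefore

$$\begin{aligned}
H_1(\tfrac7{12})&=\tfrac{35}6u+\tfrac{35}6b-16u^2-7ub-9b^2-\tfrac76\le\tfrac{1225}{1054}-\tfrac76<0,\\
H_2(\tfrac7{12})&=\tfrac{25}6u+\tfrac{35}6b-6u^2-7ub-9b^2-\tfrac76\le\tfrac{3425}{3006}-\tfrac76<0.
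\end{aligned}$$

If $\kappa\le\frac7{12}$, then $H_1(\kappa)\le0$. Otherwise $\frac7{12}<\kappa<\frac{1+b}2$, and $H_2(\kappa)\le0$.

**Case 3: $b>2\kappa-1$ and $u=-a\le0$.** By Lemma 4(c), $\Gamma=9vh-Q^*$.

Suppose first that $3a\ge2\kappa$. By (3), we have $v+h\le2\kappa-2a\le\frac23\kappa$, and so

$$Q^*\ge\frac\kappa3(3v+8h)\ge\frac12(v+h)(3v+8h)=9vh+\frac12(3v^2-7vh+8h^2).$$

The last quadratic form is nonnegative because $7^2<4\cdot3\cdot8$. Hence $\Gamma\le0$.

Now suppose that $3a<2\kappa$. We have $h=e+\kappa-a-v$ and, by (2), $Q^*=\kappa(2-v)-a(2a+v)$. Substituting these and applying (5) gives $\Gamma\le H_3(\kappa)$, where

$$H_3(\xi)=2a^2+6av-9v^2+\xi(10v-12av-2).$$

This function is affine, and $\frac{3a}2<\kappa<\frac{1+b}2$. At the right endpoint, $H_3(\frac{1+b}2)=P(\frac{1+b}2,-a)\le0$. At the left endpoint, maximizing over $v$ gives

$$\begin{aligned}
H_3(\tfrac{3a}2)&=-9v^2+3a(7-6a)v-a(3-2a)\\
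&\le\tfrac14a^2(7-6a)^2-a(3-2a)\\
&=-\tfrac34a(1-2a)^2(4-3a)\le0,
\end{aligned}$$

because $0\le a<\frac23$. Hence $H_3(\kappa)\le0$. ∎

*Proof of Theorem 2.* If $\sigma(j,p)>j-1$, then $\sigma(j,p)\le s^*(p)\le s^*(p')$ for all $p'\le p$. Lemma 6 thus gives $\bar L_j(\sigma(j,p),p)\le\frac{10}9$. The reflected bound holds if $\sigma(j,p)<j$. By Lemma 3, the index $s$ chosen by Linear Window satisfies $F(s)\le\frac{10}9\mathrm{OPT}$.

Let $W_i$ be the output of Rounded Window. It has probability at least $\frac12$ in the lottery $W_s$, and the other window costs at least $\mathrm{OPT}$. Thus

$$F(i)-\mathrm{OPT}\le2\big(F(s)-\mathrm{OPT}\big)\le\tfrac29\mathrm{OPT}.$$

For the last bound, we may assume $j-1<s<j$ for some $j\in J$, so that $s=s^*(p_j)$. We first show that the vote at this step is far from unanimous. Let $\pi=z_{p_j}$. Then $e_s=-\lambda\pi$, $|e_s|\le\rho$, and $|\pi-e_s|\le\kappa$.

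- If $\rho\le\frac13$, then $|\pi|\le\frac\rho\lambda=\frac{9\rho}{2+12\rho}\le\frac12$.
- If $\rho>\frac13$, then $|\pi|\le\frac\kappa{1+\lambda}\le\frac25$.

Every pair $(p,t)$ in Lemma 2 therefore has $z_p\le\frac12$, which implies

$$z_p+z_t\le1+z_p\le3(1-|z_p|)\le3(1-|z_p|)+3(1-|z_t|).$$

Since $c_{s'}(t)\ge k\min\{t,n-t\}=\frac{kn}2(1-|z_t|)$ for every $s'$, Lemma 2 yields

$$F(j)-F(j-1)=n\sum_{t\in T_j}g_tz_t\le3n\sum_{t\in T_j}g_t(1-|z_t|)\le\frac6k\mathrm{OPT}.$$

By reflection, the same bound holds for $F(j-1)-F(j)$. As $|i-s|\le\frac12$, we conclude that $F(i)\le F(s)+\frac3k\mathrm{OPT}$. ∎

### 4.2 Impossibility Results

Inequality (6) is tight at $\kappa=\frac34$ and $u=0$. This corresponds to the profile of Table 2 with four equal groups, three of which fit in the committee.

**Theorem 3.** *For utilitarian additive cost on the line, $\Delta_{\rm det}(4,3)=\frac{11}9$. Moreover, for every $k\ge3$ there is $n>k$ such that*

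$$\Delta_{\rm det}(n,k)\ge\Delta_{\rm rand}(n,k)\ge\max\Big\{\frac{11}{10},\ \frac{10}9-\frac1{3k^2}\Big\}.$$

*If $3$ divides $k$, then $\Delta_{\rm rand}(4k/3,k)=\frac{10}9$.*

*Proof.* Write $k=\ell+2m$ with integers $\ell,m\ge1$ and $|\ell-m|\le1$. Use Table 2 with group sizes $\ell,m,m,\ell$, so that $n=2\ell+2m$.

Under $x$, the $k$ agents outside $A_4$ have $D=2\ell+m$, and the agents in $A_4$ have $D=2\ell+3m$. Hence $\mathrm{OPT}=k(2\ell+m)$ and

$$\mathrm{SC}(S)=\mathrm{OPT}+2m\,|S\cap A_4|.$$

Under $y$, the same holds with $A_1$ in place of $A_4$.

Every committee has at least $\ell$ members in $A_1\cup A_4$. So any rule elects, in expectation, at least $\ell/2$ members from one of these two groups. Its distortion is at least

$$1+\frac{\ell m}{(\ell+2m)(2\ell+m)}=1+\frac1{9+\eta},\qquad \eta=\frac{2(\ell-m)^2}{\ell m}.$$

If $3$ divides $k$, then $\ell=m$ and $\eta=0$. Otherwise $\ell m\ge2$, so $\eta\le1$ and the bound is at least $\frac{11}{10}$. Moreover, $\ell/m\in[\frac12,2]$ implies $k^2\le13\ell m$. Thus $\eta\le26/k^2$, and the bound is at least $\frac{10}9-\frac\eta{81}\ge\frac{10}9-\frac1{3k^2}$.

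For $\ell=m=1$, a deterministic rule elects the agent in $A_1$ or the agent in $A_4$. Under one of the two position vectors it pays $11$, while $\mathrm{OPT}=9$. The matching upper bounds follow from Theorem 2. ∎

Together, Theorems 2 and 3 give

$$\max_{n,k}\Delta_{\rm det}(n,k)=\frac{11}9,\qquad \max_{n,k}\Delta_{\rm rand}(n,k)=\frac{10}9,\qquad \lim_{k\to\infty}\ \sup_n\Delta_{\rm det}(n,k)=\frac{10}9.$$

## 5 Discussion

For utilitarian additive peer selection on the line, the order of the agents and at most $\min\{k,n-k\}$ pairwise vote counts are as useful, in the worst case, as the entire profile. Randomization halves the worst-case excess cost from $2/9$ to $1/9$, and this advantage vanishes for large committees.

Our arguments rely on writing the cost as a sum over cuts and on its convexity along the central windows. They do not settle the gap left in [4] for utilitarian $q$-cost with $q>k/2$, nor committee selection among peers in general metrics. We have also assumed truthful rankings. Because our rules respond to vote counts, it is natural to ask how much of the improvement survives under impartiality or strategyproofness.
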